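\documentclass[letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,hyperref}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cl}{\operatorname{cl}}

\title{Approximate DNF Model Counting\\ Faster than Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo algorithms estimate the weighted model count of a Disjunctive Normal Form (DNF) formula to relative error $\eps$ by running at least $\eps^{-2}$ trials. We show that this cost can be avoided for formulas of any fixed width, a class which contains the lineage of every fixed union of conjunctive queries.

For $m$ clauses, arbitrary variable weights and any $\gamma>0$, we give an approximation scheme with running time $O(m^{1+\gamma}+\eps^{-2+c})$, where $c>0$ depends only on $\gamma$ and the width. It arranges its trials in Cartesian grids and counts the successful ones without visiting them. We also show that the best possible exponent of $1/\eps$ is within a factor of two of the exponent of exact hyperclique counting. For unweighted formulas of fixed width, the exponent is zero.
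\end{abstract}

\section{Introduction}

In the weighted \emph{Model Counting Problem}, the variables of a Boolean formula are set independently at random, and we want the probability $\mu$ that the formula is true. For formulas in Disjunctive Normal Form (DNF), this task underlies query evaluation in probabilistic databases \cite{DS} and network reliability analysis \cite{Karger}. It is \#P-hard even for clauses of width two \cite{Valiant}. One therefore asks for an \emph{$(\eps,\delta)$-approximation}, meaning an estimate $\hat\mu$ with
\[
\Pr\bigl(|\hat\mu-\mu|\le\eps\mu\bigr)\ge 1-\delta .
\]

For $m$ clauses of width $w$, the algorithm of Karp, Luby and Madras \cite{KLM}, or KLM, does this with $O(m\eps^{-2}\log(1/\delta))$ clause evaluations. Later schemes use hashing \cite{CMV,MSV} or streaming \cite{MVC}. Recently, Burkhardt, Harris and Schmitt \cite{BHS} made the individual trials much cheaper, by sampling variables lazily and by sharing one clause order among all trials. Their algorithm still waits for $\Theta(\eps^{-2}\log(1/\delta))$ successful trials, and this factor appears in every running time in their comparison.

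There are good reasons to expect it. Estimating a mean from samples requires $\Omega(\eps^{-2})$ of them \cite{CEG}. Estimating the volume of a union of $m$ sets given by oracles requires $\Omega(m\eps^{-2})$ queries \cite{BLNRW}. Even the algorithm of \cite{BLNRW} for boxes in fixed dimension, which escapes the latter bound, keeps an additive term $\eps^{-2}$.

Our main contribution is to show that, for every fixed width, work can be shared among trials to the point that the total time is polynomially smaller than $\eps^{-2}$. This happens as soon as $\eps^{-2}$ is polynomially larger than the input.

\begin{theorem}\label{main}
For every $w$ and $\gamma>0$ there is $c>0$ such that the weighted model ratio of a DNF with $m$ clauses of width at most $w$ can be $(\eps,\delta)$-approximated in time
\[
O\bigl((m^{1+\gamma}+\eps^{-2+c})\log(2/\delta)\bigr).
\]
\end{theorem}

In particular, this applies to every fixed union of conjunctive queries over a tuple-independent database, where $m$ is the size of the lineage.

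We then ask how far the exponent can be lowered. The answer depends on the weights.

\begin{theorem}\label{unweighted}
For every $w$ and $\gamma>0$, the unweighted model count of a DNF of width at most $w$ can be approximated to relative error $\eps$ deterministically in time $\tO(m)+O(\eps^{-\gamma})$.
\end{theorem}

For general weights, let $\alpha_w$ be the infimum of all $\alpha$ such that width-$w$ formulas can be $(\eps,1/4)$-approximated in time $m^{O(1)}\eps^{-\alpha}$. Let $\theta_w$ be the infimum of all $\theta$ such that, for every large enough $k$, a randomized algorithm counts the $k$-hypercliques of a $k$-partite $w$-uniform hypergraph with parts of size $d$ in time $O(d^{\theta k})$.

\begin{theorem}\label{exponent}
For every $w\ge2$ we have $\theta_w\le\alpha_w\le2\theta_w$. In particular, $\alpha_2\le 2\omega/3<1.59$, where $\omega$ is the exponent of matrix multiplication.
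\end{theorem}

Thus exponent zero is attainable for weighted formulas exactly when hypercliques can be counted in time $d^{o(k)}$. Table~\ref{tab} summarizes the bounds.

\begin{table}[ht]
\centering\small
\caption{Running times for constant $\delta$, up to constant factors.}\label{tab}
\begin{tabular}{llll}
\toprule
Algorithm & Weights & Width & Time\\
\midrule
KLM with lazy sampling \cite{KLM,BHS} & any & any & $mw\,\eps^{-2}$\\
Trevisan \cite{Trevisan} & uniform & fixed & $m\,\eps^{-O(w2^w)}$\\
Theorem~\ref{main} & any & fixed & $m^{1+\gamma}+\eps^{-2+c}$\\
Theorem~\ref{unweighted} & uniform & fixed & $\tO(m)+\eps^{-\gamma}$\\
Theorem~\ref{exponent} & any & two & $m^{O(1)}\eps^{-1.59}$\\
\bottomrule
\end{tabular}
\end{table}

We also mention two related results. For uniform weights, using Trevisan's decision tree as a control variate already gives some exponent slightly below two. That argument fails when literals have small probabilities, and we know of no earlier exponent below two for general weights, even at width two. For the different problem of counting knapsack solutions, time $O(n+\eps^{-1-\gamma})$ was recently obtained in \cite{CMMZ}.

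The speedup in Theorem~\ref{main} ultimately comes from the exact hyperclique algorithms of Fischer \cite{Fischer} and of Alman, Li, Pant, Pratt and Williams \cite{ALPPW}. We connect them to sampling through Smolyak's sparse grids \cite{Smolyak}, in the randomized form familiar from multi-index Monte Carlo \cite{HNT}. Cartesian grids of samples also appear in product-form estimators \cite{KCJ} and in DNF learning \cite{Gheorghiu}. The obstacle is that Smolyak's formula includes very lopsided grids, on which exact algorithms save nothing. Our two main new ingredients remove it. The first is a recursive expansion which confines the lopsided part to a polynomially small random fraction of the variables (Lemma~\ref{decomp}). On those variables a constant number of moments nearly determines the answer, and the second ingredient estimates these moments faster than Monte Carlo (Proposition~\ref{moments}). Theorem~\ref{unweighted} is simpler: it combines known sparsification ideas with the recent subexponential algorithms for \#$k$-SAT.

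\section{Preliminaries and notation}

We mostly follow the notation of \cite{BHS}. Let $V$ be a set of $n$ variables. A \emph{clause} is a consistent set of literals, read as a conjunction, and a formula $\Phi$ is a set of $m$ clauses, read as a disjunction. Here $w$ denotes the \emph{maximum} clause width, and we assume $n\le wm$. A random assignment $\nu$ makes each variable $v$ true independently with probability $\rho(v)\in(0,1)$. We write $\rho(C)$ for the probability that $C$ is true, $\rho(\Phi)=\sum_{C\in\Phi}\rho(C)$, and $L=L_\Phi(\nu)$ for the number of true clauses. The weighted model ratio is $\mu=\mu(\Phi)=\Pr(L\ge1)$.

Hidden constants may depend on $w$ and $\gamma$. Logarithms are in base two, and $\tO$ hides factors polylogarithmic in $m/\eps$. We work on a word RAM, and weights are given with $\lambda=\tO(1)$ bits. Rounding each literal probability with relative error $O(\eps/n)$ changes $\mu$ by a factor $1\pm O(\eps)$, so this convention covers literal probabilities as small as $2^{-\operatorname{polylog}(m/\eps)}$.

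A \emph{$j$-cell of side $d$} consists of sets $X_1,\dots,X_j$ of size at most $d$ and tables $Y_g\subseteq\prod_{g'\ne g}X_{g'}$ for $g=1,\dots,j$. Its \emph{count} is the number of points of $\prod_gX_g$ whose $j$ projections all lie in the corresponding tables. For $j\ge 3$, this is the number of $j$-hypercliques in a $j$-partite $(j-1)$-uniform hypergraph. We use three known algorithms.

\begin{fact}[{\cite{Fischer}; \cite[Theorem 2]{ALPPW}}]\label{hyper}
For each fixed $j$ there is $\xi_j>0$ such that the count of a $j$-cell of side $d$ can be computed in time $O(d^{j-\xi_j})$.
\end{fact}

The cases $j\le2$ are trivial. We may assume $1\ge\xi_1\ge\xi_2\ge\cdots$.

\begin{fact}[\cite{NPRR}]\label{lw}
For fixed $j\ge2$, the count of a $j$-cell whose tables have $P$ entries in total can be computed in time $\tO(P^{j/(j-1)})$.
\end{fact}

\begin{fact}[\cite{OpenAI,Anthropic}; see also \cite{MIT}]\label{eth}
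For fixed $k$, the satisfying assignments of a $k$-CNF on $n$ variables can be counted deterministically in time $2^{o(n)}$.
\end{fact}

Facts~\ref{hyper} and~\ref{eth} are from recent preprints. The first is used only for Theorem~\ref{main}, and the second only for Theorem~\ref{unweighted}.

For a set $T$ of literals, define
\[
D_\Phi(T)=\sum_{C\in\Phi:\ C\supseteq T}\rho(C\setminus T).
\]
We call $\Phi$ \emph{$K$-thin} if $D_\Phi(T)\le K$ for all $T$, including $T=\emptyset$. The next lemma is a weighted form of sparsification by approximate sunflowers \cite{Rossman,GMR}.

\begin{lemma}\label{thin}
In deterministic time $\tO(m)$ we can compute a $K$-thin formula $\Phi'$, with $K=\tO(1)$, which has at most $m$ clauses of width at most $w$ and satisfies $(1-\eps)\mu(\Phi')\le\mu(\Phi)\le\mu(\Phi')$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app-thin}.
\end{proof}

\begin{lemma}\label{tail}
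Let $\Phi$ be $K$-thin, let $K_j=K(wj+1)^w$, and let $L_T$ be the number of clauses $C\supseteq T$ for which $C\setminus T$ is true. Then
\[
\E[L_T^j]\le K_j^j,\qquad \E[L^j]\le\rho(\Phi)K_j^{j-1},\qquad \rho(\Phi)/K_2\le\mu\le\rho(\Phi).
\]
\end{lemma}
\begin{proof}
Expand $L_T^j$ as a sum over sequences $C_1,\dots,C_j$. Given the earlier clauses, there are at most $(wj+1)^w$ possibilities for the set $Y$ of literals which $C_i\setminus T$ shares with them. For each $Y$, the conditional probabilities that $C_i\setminus T$ is true sum to at most $D_\Phi(T\cup Y)\le K$. This gives the first bound. When $T=\emptyset$ the first clause contributes $\rho(\Phi)$, which gives the second. Finally, $\E[L]^2/\E[L^2]\le\mu\le\E[L]$.
\end{proof}

In the terms of \cite{BHS}, thinning raises the overlap parameter $p=\mu/\rho(\Phi)$ to $1/\tO(1)$. It then suffices to control the error relative to the known quantity $\rho(\Phi)$.

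\section{Monte Carlo Sampling on Grids}

A \emph{block} is a set $B\subseteq V$. We sample blocks by linear hashing, as in \cite{CMV,MSV}. This lets us work with sample lists much too long to write down.

\begin{lemma}\label{lists}
For a block $B$ and an integer $0\le l\le\tO(1)$, in time $\tO(|B|+1)$ we can draw an implicit list $X_{B,l}$ of $2^l$ pairwise independent assignments to $B$, each with distribution $\rho$. Given at most $w$ literals on $B$, the entries satisfying all of them can be counted in time $\tO(1)$ and listed in time $\tO(1)$ each.
\end{lemma}

The proof is in Section~\ref{data}. All lists are drawn independently. For a function of the variables in $B$, let $E_B$ take its expectation and let $Q_{B,l}$ take its average over $X_{B,l}$. Set $Q_{B,-1}=0$ and
\[
\Delta_{B,l}=Q_{B,l}-Q_{B,l-1}.
\]
We say that a random linear functional $M$ \emph{has level $l$} if
\[
\E[(Mg)^2]\le3\cdot2^{-l}\,E_B(g^2)\qquad\text{for every fixed function $g$.}
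\]
The estimator $Q_{B,l}g$ is unbiased, with variance at most $2^{-l}E_B(g^2)$. Hence $\Delta_{B,l}$ and $E_B-Q_{B,l}$ have level $l$, and $E_B$ has level $0$. We always assign them these levels. The \emph{total level} of a product is the sum of the levels of its factors.

\begin{lemma}\label{mixed}
Let $M_1,\dots,M_r$ be independent functionals with levels $l_1,\dots,l_r$, on blocks which partition $V$. For every function $f$,
\[
\E\bigl[((M_1\otimes\dots\otimes M_r)f)^2\bigr]\le3^r\,2^{-(l_1+\dots+l_r)}E_V(f^2).
\]
\end{lemma}
\begin{proof}
Condition on $M_2,\dots,M_r$, and apply the bound for $M_1$ to the function $g(x)=(M_2\otimes\dots\otimes M_r)f(x,\cdot)$. Then remove the conditioning and use induction for each fixed $x$.
\end{proof}

In particular, we may substitute $E_B=\sum_{l\ge0}\Delta_{B,l}$ inside such products, with convergence in mean square. Keeping only the products of small total level gives Smolyak's formula.

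A \emph{grid} is a Cartesian product of $\tO(1)$ lists whose blocks partition $V$. A product of $r$ operators $\Delta$ is a signed sum of at most $2^r$ averages over grids. Call a grid \emph{$d$-balanced} if its lists can be divided into $w+1$ groups so that the product of the list sizes in each group is at least $d$. Every clause avoids one of the groups, and this allows us to count satisfying points in bulk.

\begin{lemma}\label{grid}
There is $c_1=c_1(w)\in(0,1]$ with the following property. If $d$ is a power of two and $X$ is a $d$-balanced grid, then the points of $X$ which satisfy $\Phi$ can be counted in expected time $\tO(m+|X|\rho(\Phi)d^{-c_1})$.
\end{lemma}

This is also proved in Section~\ref{data}. For comparison, listing the satisfying points clause by clause takes expected time $\tO(m+|X|\rho(\Phi))$.

\section{Main Algorithm}

We place the variables at the leaves of a complete binary tree of height $h$, and regard each node as the block of variables below it. Every node has its own lists. Given an integer $a$, write $R_B=E_B-Q_{B,a}$.

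Procedure P1 expands $E_V$ symbolically into signed products, which we call \emph{terms}. A term is \emph{closed} once it is certain to produce only balanced grids. Otherwise it remains \emph{open}, and its few remaining expectations are pushed one step down the tree.

\begin{algorithm}[ht]
\caption{Procedure P1}
\begin{algorithmic}[1]
\REQUIRE Integers $q\ge2$ and $a,h\ge1$.
\STATE Begin with the single open term $E_V$.
\FOR{rounds $1,\dots,h$, and each term open at the start of the round}
\STATE Replace each factor $E_B$ by $E_{B'}\otimes E_{B''}$, where $B',B''$ are the children of $B$.
\STATE Substitute $E_B=Q_{B,a}+R_B$ in each new factor, and multiply out.
\STATE In each product with fewer than $q$ factors $R_B$, substitute $R_B=E_B-Q_{B,a}$, and multiply out.
\STATE Substitute $Q_{B,a}=\sum_{l=0}^a\Delta_{B,l}$ everywhere, and multiply out.
\STATE Close each resulting term which has at least $q$ factors $R_B$, or whose $\Delta$-factors have total level at least $2qa$.
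\ENDFOR
\end{algorithmic}
\end{algorithm}

We will bound the number of factors in a term and the number of terms by
\[
r=2qh\qquad\text{and}\qquad\Lambda=(h+1)\,3^r\binom{4qa+r}{r},
\]
respectively.

Let $f$ be the indicator function of $\Phi$. When P1 ends, the expectations in an open term cover the variables $J$ of fewer than $q$ leaves. Expanding its $\Delta$-factors and applying it to $f$ gives a linear combination of numbers $\mu(\Phi|z)$, with coefficients of absolute value at most one. Here $z$ assigns the variables outside $J$, and $\Phi|z$ is the restricted formula on $J$, with duplicate clauses removed. We call these formulas the \emph{residuals}.

If the variables are placed at random, a residual rarely has many true clauses at once. We therefore split the indicator of $L\ge1$ into a polynomial and a remainder:
\[
P(L)=1-\prod_{i=1}^t(1-L/i),\qquad\psi(L)=\mathbf 1[L\ge1]-P(L).
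\]
Note that $P(0)=0$, and that $|\psi(L)|\le L^t\,\mathbf 1[L>t]$ for integers $L\ge0$.

The Main Algorithm takes a parameter $S$, which is the number of ordinary trials whose accuracy it should match. Write $\sigma=\log S$ and $U=\rho(\Phi)$. We assume that $S$ is sufficiently large, that $\sigma=\Theta(\log(m/\eps))$, and that $m\le S^{1-\gamma}$. Set $q=w+1$ and $a=\beta h$, where $\beta$ is an even integer. Since $\Lambda\le(6e(2\beta+1))^r$ and $r=2qa/\beta$, we can fix $\beta$, \emph{depending only on $w$}, so that for every $h\ge 1$
\begin{equation}\label{beta}
r\le a/2,\qquad\Lambda\le2^{c_1a/20}.
\end{equation}
Next set $k=10q\beta$ and $t=2^k$. Let $c_2=c_2(w,t,\gamma)\le\gamma$ be the constant from Proposition~\ref{moments} below. Finally, set
\[
h=\Bigl\lfloor\frac{c_2\sigma}{6q\beta}\Bigr\rfloor,\qquad
\Gamma=2^{3qa}\le S^{c_2/2},\qquad
s=\lceil\log(\Lambda^3S/U)\rceil .
\]
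Since $2^{-w\lambda}\le U\le K$, we have $0\le s\le\tO(1)$.

\begin{algorithm}[ht]
\caption{Main Algorithm}
\begin{algorithmic}[1]
\REQUIRE A $K$-thin formula $\Phi$ with $K=\tO(1)$, and the parameter $S$.
\STATE Send each variable to an independent uniformly random leaf, and run P1.
\FOR{each closed term}
\STATE Substitute $E_B=\sum_{l\ge0}\Delta_{B,l}$ and $R_B=\sum_{l>a}\Delta_{B,l}$, and keep the products of total level at most $s$.
\STATE Evaluate these products on $f$ by Lemma~\ref{grid}.
\ENDFOR
\FOR{each residual $\Psi$}
\IF{$\Psi$ contains the empty clause}
\STATE Use the value $\mu(\Psi)=1$.
\ELSE
\STATE Abort if $\Psi$ is not $8K_{\lceil\sigma\rceil}$-thin.
\STATE Estimate $\E[P(L_\Psi)]$ by Proposition~\ref{moments}.
\STATE Estimate $\E[\psi(L_\Psi)]$ by its average on a fresh list of size $2^l$, where $l\ge0$ is least with $2^l\ge S\Gamma^22^{-hk}/U$.
\STATE Use the sum of these two estimates for $\mu(\Psi)$.
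\ENDIF
\ENDFOR
\RETURN the sum $\hat\mu$ of all the values, with their coefficients.
\end{algorithmic}
\end{algorithm}

\section{Analysis of the Algorithm}

We first record what P1 produces.

\begin{lemma}\label{decomp}
Procedure P1 writes $E_V$ as a sum of at most $\Lambda$ terms. Each is, up to sign, a product over at most $r$ nodes which partition the leaves. The list of terms depends only on $q,a,h$. Furthermore:
\begin{enumerate}
\item[(a)] A final open term consists of fewer than $q$ factors $E_B$, all at leaves, and of $\Delta$-factors with levels at most $a$ and total level less than $2qa$.
\item[(b)] A closed term has at most $2q$ factors $E_B$ or $R_B$. Its factors can be divided into $q$ groups, each of total level at least $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each substitution is an identity. By induction, a term open after round $i$ has no factor $R_B$ and fewer than $q$ factors $E_B$, all at depth $i$. This gives (a). It also shows that a round introduces at most $2q$ nodes into a term, so at most $r$ are introduced overall.

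A term is determined by the round in which it closes (if any), by one of at most three choices at each introduced node, and by its $\Delta$-levels. These levels sum to at most $4qa$, since their sum was below $2qa$ before the last round and that round adds at most $2qa$. There are at most $\binom{4qa+r}{r}$ such level vectors, which gives the bound $\Lambda$.

For (b), if there are $q$ factors $R_B$, put them in different groups. Otherwise the $\Delta$-levels are each at most $a$ and sum to at least $2qa$. We can then greedily form $q$ groups with totals in $[a,2a)$. In both cases, place the remaining factors arbitrarily.
\end{proof}

The polynomial part of each residual is handled by the following result.

\begin{proposition}\label{moments}
For all $w,t$ and $\gamma\in(0,1)$ there is $c_2\in(0,\gamma]$ with the following property. Let $\Psi$ be a $\sigma^{O(1)}$-thin formula with at most $S^{1-\gamma}$ clauses, all nonempty and of width at most $w$. Then each of $\E[L_\Psi],\dots,\E[L_\Psi^t]$ can be estimated in time $O(S^{1-c_2})$ with expected absolute error $O(\rho(\Psi)S^{-1/2-c_2})$.
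\end{proposition}
\begin{proof}
See Appendix~\ref{app-moments}.
\end{proof}

\begin{lemma}\label{closed}
The closed terms contribute expected absolute error $\tO(US^{-1/2})$, and take expected time $\tO(\Gamma m+S2^{-c_1a/4})$.
\end{lemma}
\begin{proof}
Condition on the placement of the variables. The expansion of a closed term has at most $2q$ free indices, so it contains at most $(i+1)^{2q}$ products of total level $i$. We have $E_V(f^2)=\mu\le U$ and $3^r\le\Lambda$. By Lemma~\ref{mixed}, the discarded products contribute expected absolute error at most
\[
\Lambda\sum_{i>s}(i+1)^{2q}\bigl(3^r2^{-i}U\bigr)^{1/2}
=\tO\bigl((\Lambda^32^{-s}U)^{1/2}\bigr)=\tO(US^{-1/2}).
\]

The retained products expand into $\tO(\Lambda^2)$ grids, each of size at most $2^s$. Substituting the series never lowers the level of a factor, and replacing $\Delta_{B,l}$ by $Q_{B,l}$ or $Q_{B,l-1}$ leaves a list of size at least $2^{l-1}$. By Lemma~\ref{decomp}(b) and \eqref{beta}, each grid is therefore $2^{a/2}$-balanced. Lemma~\ref{grid} bounds the expected time by $\tO(\Lambda^2m+\Lambda^5S2^{-c_1a/2})$. The claim follows from \eqref{beta}.
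\end{proof}

\begin{lemma}\label{open}
The algorithm aborts with probability $o(1)$. Counting errors only on runs which do not abort, the residuals contribute expected absolute error $\tO(US^{-1/2})$. They take expected time $\tO(\Gamma m+\Gamma S^{1-c_2}+S2^{-a})$.
\end{lemma}
\begin{proof}
A residual is indexed by an open term, a choice of $Q_{B,l}$ or $Q_{B,l-1}$ for each $\Delta$-factor, and a position in each chosen list. By Lemma~\ref{decomp}(a) there are at most $\Lambda2^r2^{2qa}\le\Gamma$ indices, and the set of indices is not random. Fix one, with residual $\Psi=\Phi|z$ on the variables $J$.

The set $J$ contains each variable independently with probability at most $w2^{-h}$. Given $J$, the assignment $z$ has distribution $\rho$. Completing $z$ at random on $J$ therefore gives an assignment $\nu$ which has distribution $\rho$ and is independent of $J$. Also $L_\Psi\le L_\Phi(\nu)$, so $\E[\rho(\Psi)]\le U$.

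\emph{Thinness.} For a set $T$ of literals on $J$ we have $D_\Psi(T)\le\E[L_T\mid J,z]$. Put $j=\lceil\sigma\rceil$. By Lemma~\ref{tail} and the inequalities of Jensen and Markov, for each fixed $T$ this conditional expectation exceeds $8K_j$ with probability at most $8^{-j}\le S^{-3}$. Only subsets of clauses of $\Phi$ matter. The probability of aborting is thus at most $\Gamma2^wmS^{-3}=o(1)$. Each residual can be constructed and tested in time $\tO(m)$.

\emph{The polynomial part.} The polynomial $P$ has constant coefficients and no constant term. By Proposition~\ref{moments}, the total expected error is $O(\Gamma US^{-1/2-c_2})=O(US^{-1/2})$, and the total time is $O(\Gamma S^{1-c_2})$.

\emph{The remainder.} Given $\nu$, the true clauses of $\Phi$ contain at most $wL$ literals, where $L=L_\Phi(\nu)$. The true clauses of $\Psi$ are distinct subsets of those literals whose variables lie in $J$. So $L_\Psi>t=2^k$ requires at least $k$ of these variables to lie in $J$. This has conditional probability at most $(w^2L2^{-h})^k$. By Lemma~\ref{tail},
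\[
\E[\psi(L_\Psi)^2]\le(w^22^{-h})^k\,\E[L^{2t+k}]=\tO(2^{-hk}U).
\]
By pairwise independence, the average over the fresh list has mean squared error $\tO(2^{-l-hk}U)=\tO(U^2/(S\Gamma^2))$. Summing over the residuals gives expected absolute error $\tO(US^{-1/2})$.

To compute this average, list the entries satisfying each clause of $\Psi$ and sort them. Entries which never appear contribute $\psi(0)=0$. This takes expected time $\tO(m+2^lU)$. The total over all residuals is $\tO(\Gamma m+S\Gamma^32^{-hk})$, and $\Gamma^32^{-hk}=2^{-qa}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Apply Lemma~\ref{thin} with accuracy $\eps/4$. If the result contains the empty clause, return $1$. Otherwise run the Main Algorithm, with $\gamma/(1+\gamma)$ in place of $\gamma$ and with
\[
S=(m^{1+\gamma}+\eps^{-2})\log^C(4m/\eps)
\]
for a large constant $C$. By Lemmas~\ref{closed} and~\ref{open}, the expected absolute error is $\tO(US^{-1/2})$, where the power of the logarithm does not depend on $C$. By Lemma~\ref{tail}, $U=\tO(\mu)$. For large $C$ the algorithm therefore has relative error at most $\eps/4$ with probability at least $0.9$.

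Since $a=\Omega(\sigma)$, $\Gamma\le S^{c_2/2}$ and $m\le S^{1-c_2}$, each time bound in the two lemmas is $O(S^{1-c'})$ for a constant $c'>0$. Running P1 and drawing the lists also fit in this bound. Stop any run which exceeds ten times the bound on its expected time. A run then succeeds with probability at least $0.8$, and we return the median of $O(\log(2/\delta))$ runs. Finally, $S^{1-c'}=O(m^{1+\gamma}+\eps^{-2+c'})$.
\end{proof}

\section{Data structures and implementation notes}\label{data}

It remains to implement the lists and the grids. Neither is stored explicitly. This matters when $\mu$ is small, since a grid can then be far larger than $S$.

\begin{proof}[Proof of Lemma~\ref{lists}]
Index the entries by $y\in\mathbb F_2^l$. For each $v\in B$, draw an independent uniformly random affine map $g_v:\mathbb F_2^l\to\mathbb F_2^\lambda$. Make $v$ true in entry $y$ if $g_v(y)$, read as an integer, is less than $2^\lambda\rho(v)$. The entries have distribution $\rho$ and are pairwise independent.

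A literal holds when $g_v(y)$ lies in one of $O(\lambda)$ disjoint dyadic intervals, and each interval imposes linear equations on $y$. The entries satisfying at most $w$ literals therefore form a disjoint union of $O(\lambda^w)$ affine subspaces. Gaussian elimination counts and lists them.
\end{proof}

The next proof chooses between a sparse and a dense method in each cell, in the spirit of \cite{AYZ}.

\begin{proof}[Proof of Lemma~\ref{grid}]
Write $X=X_1\times\dots\times X_{w+1}$, where each $|X_g|$ is a power of two and is at least $d$. Let $I=\sum_{\nu\in X}L(\nu)$, so that $\E[I]=|X|\rho(\Phi)$.

Assign each clause to a group $g$ which contains none of its variables. Let $Y_g\subseteq\prod_{g'\ne g}X_{g'}$ be the set of points satisfying some clause assigned to $g$. The points satisfying one clause form a product of sublists. By Lemma~\ref{lists} we can test whether this product is empty and, if it is not, list it. Each listed point accounts for $|X_g|\ge d$ of the $I$ incidences. So all the tables are built in time $\tO(m+I/d)$, and $\sum_g|Y_g||X_g|\le I$.

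The satisfying points are the union of the cylinders $Y_g\times X_g$. By inclusion--exclusion, it suffices to count the intersection of the cylinders for each nonempty set $G$ of groups. The case $|G|=1$ is immediate, so let $j=|G|\ge2$. Partition $X$ into $j$-cells of side $d$, by fixing the coordinates outside $G$ and cutting each $X_g$ with $g\in G$ into pieces of size $d$. An entry of $Y_g$ belongs to $|X_g|/d$ cells. Hence the tables of all the cells have at most $I/d$ entries in total. We generate them by sorting, and ignore cells which receive no entry.

Consider a cell with $P$ entries, and let $\xi=\xi_{w+1}$. If $P\le d^{j-1-\xi/2}$, then Fact~\ref{lw} takes time $\tO(Pd^{1-\xi/(2w)})$. Otherwise Fact~\ref{hyper} takes time $O(d^{j-\xi})\le O(Pd^{1-\xi/2})$. The total is $\tO(Id^{-c_1})$ with $c_1=\xi/(2w)$.
\end{proof}

\section{The accuracy exponent and discussion}

\subsection{Comparison with exact counting}

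If a polynomial factor in $m$ is acceptable, we can run P1 all the way down to single variables. No moment estimation is then needed, and the whole saving of an exact algorithm carries over.

\begin{proof}[Proof of Theorem~\ref{exponent}]
For the upper bound, write
\[
\mu=\sum_i\rho(C_i)\Pr(C_1,\dots,C_{i-1}\text{ are false}\mid C_i\text{ is true}).
\]
Since $\rho(\Phi)\le m\mu$, it suffices to estimate the probability that a width-$w$ DNF is false with expected absolute error $\eps/(10m)$.

Fix $\theta>\theta_w$, a large integer $k\ge w$, and a small $\eta>0$. Run P1 with $q=k^2$ and $h=\lceil\log(n+1)\rceil$, placing at most one variable at each leaf. Write $s=qa$. The inequality $\binom{x+y}{y}\le(1+\eta)^x(1+1/\eta)^y$ gives $\Lambda\le(1+\eta)^{4s}m^{O(1)}$. Discard every term of total level at least $s$; by Lemma~\ref{decomp}(b), this includes all closed terms. By Lemma~\ref{mixed} the expected error is at most $\Lambda^{3/2}2^{-s/2}$. This is small enough for a choice of $a$ with
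\[
s=(2+O(\eta))\log(1/\eps)+O(\log(2m)).
\]

In each remaining term, enumerate the values of the fewer than $q$ variables under its factors $E_B$. We are left with $O(\Lambda^2)$ grids, each with at most $2^s$ points and with lists of size at most $2^a$. Divide the lists of a grid among $k$ groups, always adding to the currently smallest group. Each group then has at most $d=2^{s/k+a}$ points. Make these points the parts of a hypergraph, in which $w$ points from distinct parts form an edge if they do not already make a clause true. Its $k$-hypercliques are exactly the grid points at which the formula is false. After amplifying the success probability of each count, the total time is $\tO(m^{O(1)}\Lambda^2(d^w+d^{\theta k}))$. Since $d^k=2^{s(1+1/k)}$, the exponent of $1/\eps$ tends to $2\theta$ as $k\to\infty$ and $\eta\to0$. For $w=2$ we have $\theta_2\le\omega/3$ \cite{NP} and $\omega<2.38$ \cite{CW}.

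For the lower bound, take a $k$-partite hypergraph on $n=kd$ vertices and introduce a variable for each vertex. Add a positive clause for each pair within a part, and for each $w$-set from distinct parts which is not an edge. With all weights equal to $x/(1+x)$,
\[
(1+x)^n(1-\mu)=\sum_{j=0}^kN_jx^j,
\]
where $N_j$ counts the falsifying assignments with $j$ true variables. Thus $N_k$ is the number of $k$-hypercliques. Interpolating at $x=i/n$ for $i=1,\dots,k+1$ expresses $N_kn^{-k}$ as a combination of the values $1-\mu$ with coefficients $O_k(1)$. An accuracy $\eps=\Omega_k(n^{-k})$ therefore determines $N_k$. An approximation scheme with exponent $\alpha$ thus counts hypercliques in time $O(d^{\alpha k+O(1)})$, where the additive constant is independent of $k$. Hence $\theta_w\le\alpha_w$.
\end{proof}

\subsection{Discussion}

\paragraph{Practical performance.} These results are asymptotic, and we have not implemented the algorithms. The constant $c$ in Theorem~\ref{main} is extremely small, and we expect the algorithms of \cite{BHS} to be faster on instances of any realistic size.

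\paragraph{Unbounded width.} Our results require fixed width. For arbitrary width, an exponent $\alpha<1$ would count exactly at $\eps=2^{-n-2}$, and so solve CNF-SAT in time $2^{\alpha n}(mn)^{O(1)}$. No such algorithm is known, even after Fact~\ref{eth} \cite{MIT}. We do not know whether arbitrary width admits some exponent below two.

\paragraph{Formula size.} We also leave open whether $m^{1+\gamma}$ can be replaced by $\tO(m)$ in Theorem~\ref{main}, with $c$ depending only on $w$.

\appendix

\section{Proof of Lemma~\ref{thin}}\label{app-thin}

Let $k=\lceil2\ln(2wm/\eps)\rceil$ and $\tau=2(2k)^w$. Process the widths $j=w,\dots,1$ in turn. For each $j$, remove duplicate clauses, and examine the proper subsets $T$ of width-$j$ clauses in order of decreasing size. If the current width-$j$ clauses $C\supseteq T$ satisfy $\sum\rho(C\setminus T)>\tau^{j-|T|}$, replace them all by the single clause $T$.

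This takes time $\tO(m)$, never increases the number of clauses, and makes at most $wm$ replacements. No clause of width $j$ is added once that width is being processed. So the result is $(w+1)\tau^w$-thin.

Consider one replacement. Put $i=j-|T|$, and call the sets $C\setminus T$ \emph{petals}. Their total weight exceeds $\tau^i$. Larger sets were examined before $T$, so for every nonempty $Y$ the petals $F\supseteq Y$ satisfy $\sum\rho(F\setminus Y)\le\tau^{i-1}$.

Color the variables independently and uniformly with $k$ colors. Let $Z_g$ count the true petals whose variables all have color $g$, so that $\E[Z_g]>(\tau/k)^i$. Only consistent, intersecting pairs of petals have positive covariance, and hence $\operatorname{Var}(Z_g)\le2^i\tau^{i-1}\E[Z_g]$. By Chebyshev's inequality, $\Pr(Z_g=0)\le(2k)^i/\tau\le1/2$. There is therefore a coloring for which the conditional probabilities of the events $Z_g>0$ sum to at least $k/2$. Given the coloring, these events are independent. So no petal is true with probability at most $e^{-k/2}$.

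The replacement thus increases $\mu$ by at most $\rho(T)e^{-k/2}$, which is at most $e^{-k/2}$ times its new value. Over all replacements, $\mu(\Phi)\ge(1-wme^{-k/2})\mu(\Phi')\ge(1-\eps)\mu(\Phi')$. \qed

\section{Proof of Proposition~\ref{moments}}\label{app-moments}

We express each moment as a sum of weighted joins. We then show that each join is either small enough for ordinary sampling, or can be re-indexed so that its relations become dense tables not much larger than the formula. The dense case uses the following lemma.

\begin{lemma}\label{dense}
For all $r,t$ and $\gamma\in(0,1)$ there is $c_3>0$ with the following property. Let $z$ be uniform on a product of at most $r$ finite sets. Let $F_1,\dots,F_t$ take values in $[-1,1]$, computable exactly in binary in time $\tO(1)$. Suppose each $F_i$ depends on a given set of coordinates whose joint domain has size at most $S^{1-\gamma/2}$. Then $\E[\prod_iF_i(z)]$ can be estimated in time $O(S^{1-c_3})$ with expected absolute error $O(S^{-1/2-c_3})$.
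\end{lemma}
\begin{proof}
Put $\eta=\xi_r\gamma/(8r)$ and $d=\lfloor S^{\gamma/(4r)}\rfloor$. For each coordinate, let $Q_l$ average over $2^l$ independent samples if $2^l$ is less than the size of its domain, and over the entire domain otherwise. The difference $Q_l-Q_{l-1}$ still has level $l$. Expand the expectation into products of these differences, and keep those of total level at most $(1+\eta)\sigma$. Lemma~\ref{mixed}, whose proof applies to any product space, bounds the expected error by $\tO(S^{-(1+\eta)/2})$.

We must now sum $\prod_iF_i$ over $\tO(1)$ grids. Each has at most $S^{1+\eta}$ points, and no side is longer than the corresponding domain. If a grid has at most $S^{1-\gamma/4}$ points, we sum directly. Otherwise, call a side \emph{long} if its length is at least $d$. Each $F_i$ omits some long side, since otherwise the grid would have at most $S^{1-\gamma/2}d^r\le S^{1-\gamma/4}$ points.

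Suppose there are $j$ long sides. Fix the other coordinates, and cut the long sides into pieces of length at most $d$. This gives $O(S^{1+\eta}/d^j)$ boxes. Within a box, assign each $F_i$ to a long side which it omits, and multiply the functions assigned to the same side. We obtain $j$ arrays with at most $d^{j-1}$ entries each. By separating signs and binary digits, each array is a linear combination of $\tO(1)$ zero--one arrays. The sum over the box is multilinear in the arrays, so Fact~\ref{hyper} computes it in time $\tO(d^{j-\xi_r})$. The total is $\tO(S^{1+\eta}d^{-\xi_r})=\tO(S^{1-\eta})$, and we may take $c_3=\eta/3$.
\end{proof}

We now estimate $\E[L_\Psi^t]$. The lower moments are handled in the same way, and we take the smallest of the resulting constants. Let $c_3$ be given by Lemma~\ref{dense} with $r=wt$, and set
\[
\kappa=\frac{\min\{c_3,\gamma\}}{6tw^2},\qquad\zeta=\log\frac1{\rho(\Psi)}.
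\]
(If $\Psi$ has no clauses there is nothing to estimate.)

\paragraph{From moments to joins.}
Order the variables within each clause, and divide the clauses into $O(1)$ classes by width and sign pattern. Each class is a relation, that is, a set of tuples of variables. Expand $L_\Psi^t$ as a sum over $t$-tuples of clauses, and fix their classes $\mathcal R_1,\dots,\mathcal R_t$.

The probability that the $t$ clauses are all true is the expectation of a product of literal indicators, one for each of at most $wt$ positions. The moment--cumulant formula writes it as a sum, over the partitions $H$ of the positions, of the product of the joint cumulants of the parts $u\in H$. By independence, such a cumulant vanishes unless all positions in $u$ hold the same variable $x$. In that case denote it by $\varphi_u(x)$. In particular, we may ignore partitions in which a part contains two positions of one clause. Let $e_i\subseteq H$ be the set of parts meeting the $i$th clause. Then $\E[L_\Psi^t]$ is a sum of $O(1)$ \emph{joins}
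\begin{equation}\label{join}
Z=\sum_{x\in V^H}\ \prod_{u\in H}\varphi_u(x_u)\ \prod_{i=1}^t\mathbf 1[x_{e_i}\in\mathcal R_i].
\end{equation}
Here $1\le|e_i|\le w$, the sets $e_i$ cover $H$, and no further distinctness condition is placed on the $x_u$.

A cumulant is a fixed integer combination of products of moments, and each product involves every indicator. So $|\varphi_u(x)|=O(\rho(\ell))$ for each literal $\ell$ occurring in the part $u$. Consequently, for $T\subseteq e_i$ and every value $x_T$,
\begin{equation}\label{link}
\sum_{\substack{x_{e_i}\in\mathcal R_i\\ \text{extending }x_T}}\ \prod_{u\in e_i\setminus T}|\varphi_u(x_u)|\le\sigma^{O(1)},
\end{equation}
and for $T=\emptyset$ the sum is $O(\rho(\Psi))$. Both bounds persist when tuples are removed.

\paragraph{Making the relations uniform.}
Every nonzero $|\varphi_u(x)|$ lies between $2^{-t\lambda}$ and $O(1)$. By splitting $Z$ into $\tO(1)$ joins, we may assume there are integers $y_u$ such that $2^{-y_u-1}<|\varphi_u(x_u)|\le2^{-y_u}$ for all values occurring in the relations. Write $y(T)=\sum_{u\in T}y_u$.

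For $T\subseteq T'\subseteq e_i$, let $\deg_i(T'\mid T)$ be the largest number of tuples in the projection of $\mathcal R_i$ onto $T'$ which agree on $T$. Put $\Theta=2^{\sqrt\sigma}$. Using the degree-splitting method of \cite{ANSTV,Marx}, we partition each relation into pieces satisfying
\begin{equation}\label{uniform}
\deg_i(T'\mid\emptyset)\le\deg_i(T\mid\emptyset)\deg_i(T'\mid T)\le\Theta^2\deg_i(T'\mid\emptyset)
\end{equation}
for all $T\subseteq T'$. The first inequality always holds. If the second fails, split the tuples according to whether their value on $T$ has at most $\deg_i(T'\mid T)/\Theta$ extensions to $T'$. In one piece $\deg_i(T'\mid T)$ drops by a factor of at least $\Theta$, and in the other $\deg_i(T\mid\emptyset)$ does. No degree increases. There are at most $3^w$ degrees, each between $1$ and $S$, so the recursion has depth $O(\sqrt\sigma)$.

We obtain $S^{o(1)}$ joins in time $S^{1-\gamma+o(1)}$. Fix one in which all relations are nonempty, and define the \emph{deficit}
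\[
\chi_i(T)=y(e_i\setminus T)-\log\deg_i(e_i\mid T).
\]
Then $\chi_i(e_i)=0$, and we have
\begin{align}
&\chi_i(T)\ge-o(\sigma),\qquad\chi_i(\emptyset)\ge\zeta-o(\sigma),\label{d1}\\
&\log\deg_i(T'\mid T)=y(T'\setminus T)+\chi_i(T')-\chi_i(T)\pm o(\sigma)\quad\text{for }T\subseteq T',\label{d2}\\
&\chi_i(T\cap T')\le\chi_i(T)+\chi_i(T')+o(\sigma)\quad\text{for all }T,T'\subseteq e_i.\label{d3}
\end{align}
Indeed, \eqref{d1} follows from \eqref{link}, and \eqref{d2} follows from \eqref{uniform}. For \eqref{d3}, note that $\deg_i(T\cup T'\mid T')\le\deg_i(T\mid T\cap T')$. By \eqref{d2} this gives
\[
\chi_i(T\cup T')-\chi_i(T')\le\chi_i(T)-\chi_i(T\cap T')+o(\sigma),
\]
and we apply \eqref{d1} to $T\cup T'$.

\paragraph{Case 1: a large deficit.}
Suppose that $\chi_i(\emptyset)\ge\zeta+\kappa\sigma$ for some $i$, or that $\chi_j(e_i\cap e_j)\ge\kappa\sigma$ for some $i\ne j$. Renumber the relations so that $i=1$ and, in the second case, $j=2$.

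We use Knuth's estimator \cite{Knuth}. Go through the relations in order, each time choosing a uniformly random tuple which agrees with the values already chosen. Return zero if there is none. Otherwise return $\prod_u\varphi_u(x_u)$ times the product of the numbers of choices. This is an unbiased estimate of $Z$, and after sorting the relations it takes time $\tO(1)$. With $T_i=e_i\cap(e_1\cup\dots\cup e_{i-1})$, its absolute value is at most
\[
2^{-\sum_i\chi_i(T_i)}\le\rho(\Psi)S^{-\kappa+o(1)},
\]
by \eqref{d1} and the hypothesis of this case. The mean of $\lceil S^{1-\kappa}\rceil$ independent estimates has expected absolute error at most $\rho(\Psi)S^{-1/2-\kappa/2+o(1)}$.

\paragraph{Case 2: no large deficit.}
Call two elements of $H$ equivalent if they belong to the same sets $e_i$, and call the equivalence classes \emph{atoms}. For an atom $A$, let $\cl(A)$ be the intersection of the sets $e_i$ containing $A$. It consists of $A$ and of atoms which belong to strictly more of the $e_i$. Call $A$ a \emph{root} if $\cl(A)=A$. Every $e_i$ is a union of atoms and contains their closures, so every $e_i$ contains a root.

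For each atom $A$, choose an index $i=i(A)$ with $A\subseteq e_i$, and put
\[
n_A=\deg_i\bigl(\cl(A)\mid\cl(A)\setminus A\bigr).
\]
Either $\cl(A)=e_i$, or $\cl(A)$ is an intersection of at most $w$ sets $e_i\cap e_j$ with $j\ne i$; one such set suffices to exclude each element of $e_i\setminus\cl(A)$. Since Case 1 does not apply, \eqref{d3} gives $\chi_i(\cl(A))\le w\kappa\sigma+o(\sigma)$. By \eqref{d1} and \eqref{d2},
\begin{equation}\label{size}
\begin{aligned}
\log n_A&\le y(A)+w\kappa\sigma+o(\sigma)&&\text{for every atom,}\\
\log n_A&\le y(A)+w\kappa\sigma-\zeta+o(\sigma)&&\text{for every root.}
\end{aligned}
\end{equation}

We decode a vector $z\in\prod_A\{1,\dots,n_A\}$ as follows. Process the atoms in decreasing order of the number of sets $e_i$ containing them. Let $x_A$ be the $z_A$th extension of $x_{\cl(A)\setminus A}$ in the projection of $\mathcal R_{i(A)}$ onto $\cl(A)$. Leave $x_A$ undefined if that extension does not exist or if $x_{\cl(A)\setminus A}$ is not fully defined. Every $x$ contributing to \eqref{join} is decoded from exactly one $z$. Moreover, $x_{e_i}$ depends only on the coordinates $z_A$ with $A\subseteq e_i$.

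Assign each $u\in H$ to one set $e_i$ containing it. If $x_{e_i}$ is defined and lies in $\mathcal R_i$, let $F_i(z)$ be the product of $2^{y_u}\varphi_u(x_u)$ over the elements $u$ assigned to $e_i$. Otherwise let $F_i(z)=0$. Then $|F_i|\le1$, each value can be computed in time $\tO(1)$ from the sorted projections, and
\[
Z=\Bigl(2^{-y(H)}\prod_An_A\Bigr)\ \E_z\Bigl[\prod_iF_i(z)\Bigr].
\]

There are at most $wt$ atoms. Apply the second bound of \eqref{size} to one root and the first to all other atoms. This shows that the factor in parentheses is at most $\rho(\Psi)S^{tw^2\kappa+o(1)}$. Since Case 1 does not apply, we also have $y(e_i)-\log|\mathcal R_i|=\chi_i(\emptyset)<\zeta+\kappa\sigma$. Applying \eqref{size} in the same way within $e_i$ gives
\[
\prod_{A\subseteq e_i}n_A\le2^{y(e_i)-\zeta}S^{w^2\kappa+o(1)}\le|\mathcal R_i|\,S^{(w^2+1)\kappa+o(1)}\le S^{1-\gamma/2}.
\]
Lemma~\ref{dense} now estimates $Z$ in time $O(S^{1-c_3})$, with expected absolute error at most $\rho(\Psi)S^{-1/2-5c_3/6+o(1)}$.

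Summing the times and errors over all $S^{o(1)}$ joins proves the proposition with $c_2=\kappa/3$. \qed

\section{Proof of Theorem~\ref{unweighted}}

We use the sparsification method of \cite{IPZ,CIP}, with disjoint branches as in \cite{DHMTW}. An approximate version which does not depend on the number of variables appears in \cite[Lemma 11.1]{Gheorghiu}. We prove the algorithmic form that we need.

After Lemma~\ref{thin}, applied with accuracy $\eps/4$, the formula has at most $2^wK=\tO(1)$ clauses. We may assume none is empty. Since $\mu\ge2^{-w}$, it suffices to compute $1-\mu$ within $2^{-\ell}$, where $\ell=\log(1/\eps)+O(1)$ is sufficiently large.

We build a binary tree. A node is a pair $(\Psi,Y)$, representing the event that all clauses of $\Psi$ are false and all literals of $Y$ are true. The root is $(\Phi,\emptyset)$. We always delete clauses which properly contain another clause. Let $\tau_0=1$, with $\tau_1,\tau_2,\dots$ chosen below. A \emph{flower} of width $j$ with \emph{heart} $T$, where $0<|T|<j$, is a family of at least $\tau_{j-|T|}$ clauses of width $j$ containing $T$.

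At each node, find a maximal family of clauses on disjoint variables. If it has at least $2^{w+1}\ell$ members, the node's event has probability at most $4^{-\ell}$, and we discard the node. Otherwise some set of at most $\ell'=w2^{w+1}\ell$ variables meets every clause. If there is no flower, the node is a leaf. If there is one, choose a flower of least width, and among those one with a largest heart $T$. The first child adds $T$ to $\Psi$. The second adds the literals of $T$ to $Y$, and adds the petals $C\setminus T$ of the flower to $\Psi$. The events of the children partition that of the parent.

We claim that a literal always lies in at most $2\tau_{j-1}$ \emph{added} clauses of width $j$. Just before clauses of width $j$ are added, there is no flower of width $j$, so the literal lies in at most $\tau_{j-1}$ clauses of that width. The step adds either one heart or a set of petals. At most $\tau_{j-1}$ petals contain the literal: this is trivial for $j=1$, and otherwise follows from the maximality of the heart. This proves the claim.

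Let $N_j$ count the width-$j$ clauses added on the path to a node which is not discarded. By the claim, each narrower added clause deletes at most $2\tau_{j-1}$ of them, and at most $4\tau_{j-1}\ell'$ survive. Thus
\[
N_j\le2\tau_{j-1}(N_1+\dots+N_{j-1}+2\ell').
\]
By induction, $N_j\le b_j\ell$, where $b_j=2\tau_{j-1}(b_1+\dots+b_{j-1}+w2^{w+2})$. For a small constant $\eta>0$, set $\tau_j=\lceil b_j/\eta\rceil$. Then $b=\sum_jb_j\le\eta^{-O(1)}$.

The path has length at most $b\ell$. A step adding petals of width $j$ adds at least $\tau_j$ clauses, so the path takes a second child at most $w\eta\ell$ times. The tree therefore has at most $2^{O(\eta\log(1/\eta))\ell}$ nodes. For small $\eta$ this is at most $2^{\min\{1,\gamma/3\}\ell}$, and the discarded events have total probability at most $2^{-\ell}$.

At a leaf, each literal lies in $O(1)$ clauses, at most $\ell'$ variables meet all clauses, and $|Y|=O(\ell)$. Its event is thus a $w$-CNF on $O(\ell)$ variables. Fact~\ref{eth} computes its probability in time $2^{o(\ell)}$. We return the sum over the leaves as our estimate of $1-\mu$. The total time is $\tO(m)+\tO(\eps^{-\gamma/2})$, which is $\tO(m)+O(\eps^{-\gamma})$. \qed

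\end{document}
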